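\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Pp}{\mathsf{P}}
\newcommand{\cF}{\mathscr{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tS}{\tilde{\mathcal{S}}}
\newcommand{\tl}{\tilde{\ell}}
\newcommand{\tu}{\tilde{u}}
\newcommand{\ty}{\tilde{y}}
\newcommand{\tn}{\tilde{\nu}}
\newcommand{\oD}{\bar{\Delta}}
\newcommand{\uD}{\underline{\Delta}}
\newcommand{\oeps}{\bar{\epsilon}}
\newcommand{\ueps}{\underline{\epsilon}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\title{A Short Proof of the Asymptotic Optimality of D-CUSUM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The decentralized change detection rule D-CUSUM of Fellouris and Moustakides is
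revisited. A short, self-contained proof is given of their main theorem, which
bounds the extra delay of this rule over the centralized CUSUM test and implies
its first- and second-order asymptotic optimality. False alarms are controlled
by reading the messages backwards in time, which turns their asynchronous sum
into the logarithm of a martingale. The centralized delay is bounded from below
by the Cauchy--Schwarz inequality. The delay of D-CUSUM is bounded directly, for
every changepoint and every history. The only results quoted in the proof are
Wald's identity, Ville's inequality and Lorden's bound on the mean overshoot.
\end{abstract}

\section{Introduction}

Consider $K$ sensors that observe independent data streams, all of which switch
to a new distribution at the same unknown time. A fusion center has to announce
the switch quickly, without raising frequent false alarms. If it sees all the
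data, Page's CUSUM test \cite{page} is optimal in the minimax sense of Lorden
\cite{lorden71,m86}. The decentralized problem asks how much is lost when each
sensor may send only a few bits, and only occasionally.

Rules that quantize every observation and rules that combine local decisions are
studied in \cite{mei,tv}; see \cite{bv,xc} for later developments. Their
optimality guarantees are of first order. Fellouris and Moustakides \cite{fm},
building on their work in hypothesis testing \cite{fm11}, introduced D-CUSUM, in
which a sensor reports whenever its log-likelihood ratio has moved by an amount
of order $\Delta$. Their main theorem \cite[Theorem 2]{fm} states that the loss
in discrete time is at most of order $(\theta/\Delta)\log\gamma+K\Delta$, where
$\gamma$ is the false alarm level and $\theta$ measures the coarseness of the
messages. Their proof, the only one we know, rests on seven lemmas. It uses the
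representation of CUSUM by repeated sequential tests, the duality of ladder
times, a tail estimate for overshoots, and a likelihood ratio for the order in
which the sensors report.

We give a proof that quotes none of these. The first simplification concerns
false alarms. A message arrives at the \emph{end} of the interval that it
summarizes, so the silence of a sensor is informative, and the exponential of
the fused statistic need not be a martingale. In reversed time the message comes
at the \emph{beginning} of its interval, and the difficulty disappears. The
second concerns the centralized test: two moments of a sum of square roots of
likelihood ratios bound the delay of every rule from below, with no analysis of
CUSUM.

Time reversal followed by a martingale inequality is Kingman's method for queues
\cite{kingman}; see \cite{duffield,bouillard} for Markovian and multiplexed
inputs. Summing over the changepoints that precede the alarm is a device of
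\cite{m86}. The cell-by-cell estimate of the quantization error, and the use of
Wald's identity with one extra message per sensor, follow \cite{fm,fm11}.

Section 2 fixes the criteria. Section 3 describes D-CUSUM and derives the main
theorem from four lemmas, and Section 4 concludes. The lemmas are proved in
Appendices A--D.

\section{Sequential Change Detection}

Let $\{\cF_t\}$ be the filtration generated by all observations. We write
$\Pp_s$ for their law when the change occurs at time $s$, and $\Pp_\infty$ when
it never occurs. These measures are locally equivalent and agree on $\cF_s$, and
\[
\frac{d\Pp_s}{d\Pp_\infty}\Big|_{\cF_t}=e^{u_t-u_s},\qquad t\ge s,\qquad u_0=0 .
\]
Time is discrete, except in Subsection \ref{sec:cont}. We write $\E[Y;B]$ for
$\E[Y\mathbf 1_B]$, and $x^\pm=\max\{\pm x,0\}$.

\subsection{The centralized setup}

As in \cite{fm}, the delay of a stopping time $T$ is measured in
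Kullback--Leibler units,
\[
\cJ[T]:=\sup_{s\ge0}\ \operatorname{ess\,sup}\
\E_s\big[(u_T-u_s)\ind{T>s}\,\big|\,\cF_s\big],
\]
and its false alarm level is $\E_\infty[-u_T]$. The benchmark is the CUSUM test
\[
\cS=\cS_\nu:=\inf\Big\{t>0:\ \sup_{0\le r<t}(u_t-u_r)\ge\nu\Big\},
\]
with $\nu$ such that $\E_\infty[-u_\cS]=\gamma$.

\subsection{The decentralized setup}

The sensors are independent, so $u_t=u^1_t+\dots+u^K_t$, where $u^k$ is the
log-likelihood ratio of sensor $k$. The numbers $I_0^k:=\E_0[u_1^k]$ and
$I_\infty^k:=\E_\infty[-u_1^k]$ are positive and finite. A decentralized rule
$T$ sees only messages from a finite alphabet, which each sensor sends at
stopping times of its own data. A family of such rules with false alarm levels
$\gamma\to\infty$ is asymptotically optimal of \emph{first order} if
$\cJ[T]/\cJ[\cS]\to1$, and of \emph{second order} if $\cJ[T]-\cJ[\cS]$ stays
bounded.

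\section{D-CUSUM}

We recall the rule of \cite{fm}. Given thresholds $\oD^k,\uD^k>0$, put
$\tau_0^k:=0$ and
\[
\tau_n^k:=\inf\big\{t>\tau_{n-1}^k:\
u_t^k-u^k_{\tau_{n-1}^k}\notin(-\uD^k,\oD^k)\big\},
\qquad
\ell_n^k:=u^k_{\tau_n^k}-u^k_{\tau_{n-1}^k}.
\]
We call the stretch of data in $(\tau_{n-1}^k,\tau_n^k]$ the $n$th \emph{cycle}
of sensor $k$, and $m_t^k:=\max\{n:\tau_n^k\le t\}$ counts the completed cycles.
At time $\tau_n^k$ the sensor sends a message $z_n^k$, which the fusion center
converts into an approximation $\tl_n^k$ of $\ell_n^k$. The fusion center then
computes
\[
\tu_t:=\sum_{k=1}^K\sum_{n=1}^{m_t^k}\tl_n^k,\qquad
\ty_t:=\sup_{0\le r\le t}(\tu_t-\tu_r),\qquad
\tS:=\inf\{t:\ \ty_t\ge\tn\},
\]
with $\tn>0$ such that $\E_\infty[-u_{\tS}]=\gamma$. Set
$c:=\sum_k(\oD^k+\uD^k)$. The unreported part of $u^k$ always lies in
$(-\uD^k,\oD^k)$, so
\begin{equation}\label{eq:resid}
\Big|\,u_t-u_s-\sum_k\sum_{m_s^k<n\le m_t^k}\ell_n^k\,\Big|\le c,\qquad s\le t .
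\end{equation}
We will also use the convex function $\psi(x):=x+e^{-x}-1$. It vanishes at $0$,
has slope between $0$ and $1$ on $(0,\infty)$, and satisfies
$\psi(x)\ge\psi(|x|)$.

\subsection{Continuous-time setup}\label{sec:cont}

In this case the argument of \cite{fm} is already short. We recall it for
completeness and claim nothing new. Let each $u^k$ have continuous paths, with
$\langle u\rangle_\infty=\infty$ almost surely under $\Pp_0$ and $\Pp_\infty$.
One bit then determines $\ell_n^k$, and $\tl_n^k:=\ell_n^k$.

\begin{theorem}[{\cite[Theorem 1]{fm}}]
For every $\gamma>0$,
$\ \cJ[\tS]-\cJ[\cS]\le 2c\le4K\max_k\max\{\oD^k,\uD^k\}$.
\end{theorem}

\begin{proof}
By \cite{m04,cf}, $\cJ[\cS_x]=\psi(x)$ and $\E_\infty[-u_{\cS_x}]=\psi(-x)$ for
$x>0$. Both criteria are expected increments of $\langle u\rangle/2$, so they
increase with the stopping time. By \eqref{eq:resid}, $\tS\le\cS_{\tn+c}$, and
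$\tS\ge\cS_{\tn-c}$ if $\tn>c$. The latter inequality forces $\tn\le\nu+c$. The
former then gives $\cJ[\tS]\le\psi(\nu+2c)\le\psi(\nu)+2c$.
\end{proof}

\subsection{Discrete-time setup}

Now each $u^k$ has independent increments, identically distributed before the
change and after it, with a positive density on $\mathbb R$. Under $\Pp_0$ and
under $\Pp_\infty$, the cycles of a sensor are therefore i.i.d. Fix an integer
$d\ge1$. Define levels $0=\oeps^k_0<\dots<\oeps^k_d=\infty$ and
$0=\ueps^k_0<\dots<\ueps^k_d=\infty$, and the messages, by
\[
z_n^k:=\begin{cases}
\ \ j,&\ \ \,\ell_n^k-\oD^k\in[\oeps^k_{j-1},\oeps^k_j),\\
-j,&-\ell_n^k-\uD^k\in[\ueps^k_{j-1},\ueps^k_j),
\end{cases}
\qquad 1\le j\le d,
\]
and the requirement that the \emph{cells} on each side be equally likely:
\begin{equation}\label{eq:cells}
\Pp_0(z_1^k=j\mid z_1^k>0)=\Pp_\infty(z_1^k=-j\mid z_1^k<0)=1/d .
\end{equation}
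A message is converted into its own log-likelihood ratio: on $\{z_n^k=i\}$,
\begin{equation}\label{eq:tl}
\tl_n^k:=\log\frac{\Pp_0(z_1^k=i)}{\Pp_\infty(z_1^k=i)}
=\log\E_\infty\big[e^{\ell_1^k}\,\big|\,z_1^k=i\big].
\end{equation}
The second expression shows that $\tl_n^k$ lies in the same cell as $\ell_n^k$.
The first shows that
\begin{equation}\label{eq:one}
\E_\infty\big[e^{\tl_1^k}\big]=\E_0\big[e^{-\tl_1^k}\big]=1 .
\end{equation}
Let $\epsilon^k$ be the largest length of a bounded cell of sensor $k$ (zero if
$d=1$), and let $\epsilon(d):=\max_k\epsilon^k$. Up to constant factors, the
parameter $\theta$ of \cite{fm} is
\[
\theta:=\max_k\Big\{\epsilon^k+\E_0\big[(u_1^k)^2;\,u_1^k\ge\oeps^k_{d-1}\big]
+\E_\infty\big[(u_1^k)^2;\,-u_1^k\ge\ueps^k_{d-1}\big]\Big\}.
\]
Finally, let $R_j^k$ be the distance from the value \eqref{eq:tl} assigned to
the cell $-j$ to the right endpoint of that cell, and let $R:=\max_{k,j}R_j^k$.

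As in \cite{fm}, the thresholds have a common order of magnitude:
\[
\Delta_0\le\Delta\le\oD^k,\uD^k\le\kappa\Delta ,
\]
where $\Delta_0>0$ and $\kappa\ge1$ are arbitrary but fixed. In the four lemmas,
$\E_i[(u_1^k)^2]<\infty$ for $i=0,\infty$. When $K$ varies, the sensors are the
first $K$ of a fixed sequence along which these moments are bounded and the
$I_i^k$ are bounded away from zero. The letter $C$ denotes constants that depend
only on the laws of the sensors, $\Delta_0$ and $\kappa$, and \emph{not on
$\gamma$, $K$, $\Delta$ or $d$}.

A long enough run of large increments at all sensors triggers both $\cS$ and
$\tS$, whatever the past. Hence both have geometric tails under every $\Pp_s$,
$s\le\infty$, given any history. We quote three classical facts.
\begin{itemize}
\item \emph{Wald's identity.} If the $\zeta_n$ are identically distributed and
integrable, each $\zeta_n$ is independent of an event $B_n$, and
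$\sum_n\Pp(B_n)<\infty$, then
$\E[\sum_n\zeta_n\mathbf 1_{B_n}]=\E[\zeta_1]\sum_n\Pp(B_n)$.
\item \emph{Ville's inequality.} If $e^{V_r}$ is a martingale and $V_0=0$, then
$\Pp(\sup_rV_r\ge x)\le e^{-x}$.
\item \emph{Lorden's inequality} \cite[Theorem 1]{lorden70}. Let $Z$ be a random
walk from $0$ whose step $X$ has mean $I>0$. Put $D:=\E[X^2]/I$ and
$N_b:=\inf\{t:Z_t\ge b\}$. Then
\begin{equation}\label{eq:lorden}
I\,\E[N_b]=\E[Z_{N_b}]\le b+D,\qquad b>0 .
\end{equation}
\end{itemize}

The first lemma bounds the benchmark from below.

\begin{lemma}\label{lem:lower}
If a stopping time $T\ge1$ has finite mean under every $\Pp_s$, $s\le\infty$,
then
\[
\cJ[T]\ge\log\E_\infty[T]-C .
\]
\end{lemma}
\begin{proof}See Appendix \ref{app:A}.\end{proof}

The second bounds the threshold of D-CUSUM in terms of the same quantity.

\begin{lemma}\label{lem:arl}
We have $e^{\tn}\le2\,\E_\infty[\tS]\prod_k\E_\infty[\tau_1^k]$. In particular,
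$\tn\le\log\E_\infty[\tS]+CK\Delta$.
\end{lemma}
\begin{proof}See Appendix \ref{app:B}.\end{proof}

The cost of quantization is described by
\[
q_n^k:=(\ell_n^k-\tl_n^k)^+,\qquad \delta:=\max_k\E_0[q_1^k],\qquad
\eta:=\delta/\psi(\Delta).
\]

\begin{lemma}\label{lem:quant}
We have $\delta\le C\min\{\theta,1\}$ and
$R\le\min\{Cd,\ \log2+\epsilon(2d)\}$.
\end{lemma}
\begin{proof}See Appendix \ref{app:C}.\end{proof}

\begin{lemma}\label{lem:delay}
We have $\cJ[\tS]\le(1+2\eta)\,\tn+CK(\Delta+R)$.
\end{lemma}
\begin{proof}See Appendix \ref{app:D}.\end{proof}

The main theorem follows by adding these bounds.

\begin{theorem}[{\cite[Theorem 2]{fm}}]\label{th:main}
Suppose that $\E_0[(u_1^k)^2]<\infty$ for all $k$. Then, for every $\gamma>1$,
\begin{equation}\label{eq:main}
\cJ[\tS]-\cJ[\cS]\le C\,\frac{\theta}{\Delta}\,\log\gamma+CK(\Delta+R).
\end{equation}
For each $d$, the last term is $O(K\Delta)$. It is $O(K\Delta)$ uniformly in $d$
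if $\sup_d\epsilon(d)=O(\Delta)$.
\end{theorem}

\begin{proof}
Since $\E_\infty[e^{u_1^k}]=1$, an infinite second moment under $\Pp_\infty$ can
only come from the left tail. In that case $\theta=\infty$ and the bound is
trivial, so we may use the lemmas. By Wald's identity, $\cS$ and $\tS$ have the
same $\Pp_\infty$-mean, $A:=\gamma/\sum_kI_\infty^k\le C\gamma$. Convexity gives
$\psi(\Delta)\ge\Delta\,\psi(\Delta_0)/\Delta_0$, so
$\eta\le C\min\{\theta,1\}/\Delta$ by Lemma \ref{lem:quant}. Lemmas
\ref{lem:delay}, \ref{lem:arl} and \ref{lem:lower} now give
\begin{align*}
\cJ[\tS]-\cJ[\cS]&\le(1+2\eta)(\log A+CK\Delta)+CK(\Delta+R)-\log A+C\\
&\le2\eta\log\gamma+CK(\Delta+R),
\end{align*}
which implies \eqref{eq:main}. The last two assertions follow from the bounds on
$R$ in Lemma \ref{lem:quant}.
\end{proof}

With finite second moments, both optimality statements of \cite{fm} follow.
First, fix $K$ and the thresholds, and suppose, as in \cite[(3.9)]{fm}, that
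$\epsilon(d)\to0$ as $d\to\infty$. Then $R$ is bounded, and $\theta\to0$ because
$\oeps^k_{d-1},\ueps^k_{d-1}\to\infty$. If $d$ grows so that
$\theta\log\gamma=O(1)$, D-CUSUM is second-order asymptotically optimal.
Uniformity in $d$ matters here. The remainder in \cite[Appendix E]{fm} involves
the largest possible value of $|\tl_n^k|$, which diverges with $d$, whereas $R$
does not.

Second, fix $d$ and let $\Delta\to\infty$ with $K\Delta=o(\log\gamma)$. Then
$\eta\to0$, so the loss is $o(\log\gamma)$. Since
$\cJ[\cS]\ge\log(\gamma/K)-C$ by Lemma \ref{lem:lower}, D-CUSUM is first-order
asymptotically optimal.

\section{Conclusions}

The performance bound for D-CUSUM follows from a second moment computation, a
time reversal and Wald's identity. Of the messages, Lemma \ref{lem:arl} uses
only the normalization \eqref{eq:one}. Its first inequality therefore holds for
any communication scheme with independent sensors and i.i.d.\ cycles.

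The proof also bypasses two steps of \cite{fm} that we were unable to justify.
Appendix C of that paper identifies the log-likelihood ratio of the messages,
given the order in which the sensors report, with the sum of their marginal
log-likelihood ratios. However, the order depends on the cycle lengths, which
need not be independent of the messages. Lemma \ref{lem:arl} is weaker than the
bound asserted there, but only by a term that the theorem absorbs. The other
step is the reduction to a change at time $0$, which tracks $\ty_s$ but not the
unreported parts of the $u^k_s$. Lemma \ref{lem:delay} covers all histories
directly.

\appendix

\section{}\label{app:A}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
We may assume that $\cJ[T]<\infty$. Put
\[
W:=\sum_{0\le s<T}e^{(u_T-u_s)/2},\qquad \rho:=\E_\infty[e^{u_1/2}].
\]
By independence and Jensen's inequality, $\rho\le\E_\infty[e^{u_1^1/2}]<1$. A
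change of measure, followed by Jensen's inequality given $\{T>s\}$, yields
\[
\E_\infty[W]=\sum_{s\ge0}\E_s\big[e^{-(u_T-u_s)/2};\,T>s\big]
\ge e^{-\cJ[T]/2}\sum_{s\ge0}\Pp_\infty(T>s)=e^{-\cJ[T]/2}\,\E_\infty[T].
\]
On $\{T>s\}$ we have $\E_\infty[e^{u_T-u_s}\mid\cF_s]=1$. Therefore
\begin{align*}
\E_\infty[W^2]
&\le2\sum_{0\le r\le s}\E_\infty\big[e^{u_T-u_s}e^{(u_s-u_r)/2};\,T>s\big]\\
&\le2\sum_{0\le r\le s}\E_\infty\big[e^{(u_s-u_r)/2};\,T>r\big]
=2\sum_{0\le r\le s}\rho^{s-r}\,\Pp_\infty(T>r)=\frac{2\,\E_\infty[T]}{1-\rho}.
\end{align*}
Now $(\E_\infty[W])^2\le\E_\infty[W^2]$ gives
$e^{\cJ[T]}\ge\frac{1-\rho}{2}\,\E_\infty[T]$.
\end{proof}

\section{}\label{app:B}

\begin{proof}[Proof of Lemma \ref{lem:arl}]
We work under $\Pp_\infty$ and drop the subscript. Fix $t\ge1$ and a vector
$a=(a_1,\dots,a_K)$ of nonnegative integers. Delay sensor $k$ by $a_k$, and
count each message at the beginning of its cycle:
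\[
V_r:=\sum_k\sum_{i\ge1}\tl_i^k\,\ind{a_k+\tau_{i-1}^k<r},\qquad r=0,1,\dots
\]
The cycles counted in $V_r$ determine, through their lengths, which sensors
contribute to $V_{r+1}-V_r$. Each such sensor contributes its next cycle, and
these new cycles are independent of one another and of those already counted. By
\eqref{eq:one}, $e^{V_r}$ is a martingale. Hence
$\Pp(\sup_rV_r\ge\tn)\le e^{-\tn}$.

Let $H_a$ be the event that $t-\tau^k_{m_t^k}=a_k$ for all $k$. For
$n=(n_1,\dots,n_K)$ with $n_k\ge0$, put
\[
B_n:=\{\tau^k_{n_k}=t-a_k\text{ for all }k\},\qquad
Y_n:=\max_{0\le r\le t}\sum_k\sum_{i=1}^{n_k}\tl_i^k\,\ind{t-\tau_i^k<r}.
\]
The events $B_n$ are disjoint. The event $H_a$ occurs exactly when some $B_n$
occurs and, for each $k$, cycle $n_k+1$ is longer than $a_k$. In that case
$\ty_t=Y_n$. Since $B_n$ and $Y_n$ involve only the first $n_k$ cycles of each
sensor,
\begin{equation}\label{eq:ages}
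\Pp(H_a,\ \ty_t\ge\tn)
=\Big(\prod_k\Pp(\tau_1^k>a_k)\Big)\sum_n\Pp(B_n,\ Y_n\ge\tn).
\end{equation}

Reverse the order of the first $n_k$ cycles of each sensor. This preserves $\Pp$
and $B_n$. On $B_n$, it replaces the pair $(\tl_i^k,\ t-\tau_i^k)$ by
$(\tl_{n_k-i+1}^k,\ a_k+\tau^k_{n_k-i})$. It therefore replaces $Y_n$ by
$\max_{r\le t}V_r$, because on $B_n$ the later cycles do not enter $V_r$ for
$r\le t$. So the sum in \eqref{eq:ages} is at most
$\Pp(\sup_rV_r\ge\tn)\le e^{-\tn}$. Summing over $a$, we obtain
\[
\Pp(\ty_t\ge\tn)\le p:=e^{-\tn}\prod_k\E[\tau_1^k]\qquad\text{for every }t\ge1 .
\]
Thus $\Pp(\tS\le t)\le tp$, and $\E[\tS]\ge\sum_{t\ge0}(1-tp)^+\ge1/(2p)$. This
is the first claim. The second follows because \eqref{eq:lorden}, applied to
$-u^k$, gives $\E[\tau_1^k]\le C\Delta$.
\end{proof}

\section{}\label{app:C}

\begin{proof}[Proof of Lemma \ref{lem:quant}]
We first show that, in the setting of \eqref{eq:lorden},
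\begin{equation}\label{eq:tail}
\E\big[(Z_{N_b}-b-a)^+\big]\le\frac1I\,\E\big[X(X+D);\,X>a\big]
\le\frac{I+D}{I^2}\,\E\big[X^2;\,X>a\big],\qquad a\ge0 .
\end{equation}
An overshoot larger than $a$ requires a step of some size $x>a$ taken from
$[b-x,b)$, and the overshoot is then at most $x$. Once the walk is in $[b-x,b)$,
a further rise of $x$ takes it to $b$ or beyond. So the expected time spent in
this interval before $N_b$ is at most $\E[N_x]\le(x+D)/I$. Since each step is
independent of the past, integrating over $x$ gives the first inequality. The
second holds because
$\E[X^2\mid X>a]\ge(\E[X\mid X>a])^2\ge I\,\E[X\mid X>a]$.

We now consider a single cycle and drop the indices $k$ and $n$. Jensen's
inequality in \eqref{eq:tl} gives
\begin{equation}\label{eq:R}
R_j\,\Pp_\infty(z=-j)\le\E_\infty\big[(-\ell-\uD-\ueps_{j-1})^+\big].
\end{equation}
As $\ell$ and $\tl$ share a cell, $q$ is at most $\epsilon$ on the bounded
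cells, at most $\ell-\oD-\oeps_{d-1}$ on $\{z=d\}$, and at most $R_d$ on
$\{z=-d\}$. Moreover, $\Pp_0(z=-d)\le\Pp_\infty(z=-d)$. Hence
\[
\E_0[q]\le\epsilon+\E_0\big[(\ell-\oD-\oeps_{d-1})^+\big]
+\E_\infty\big[(-\ell-\uD-\ueps_{d-1})^+\big]\le C\theta,
\]
by \eqref{eq:tail} for $u^k$ under $\Pp_0$ and for $-u^k$ under $\Pp_\infty$.
Considering the two signs of $z$ separately, we also have
\begin{equation}\label{eq:q}
q\le(\ell-\oD)^++\tl^{\,-}.
\end{equation}
Since $\tl^{\,-}\le e^{-\tl}$, \eqref{eq:lorden} and \eqref{eq:one} give
$\E_0[q]\le C$.

The right side of \eqref{eq:R} is at most $C$ by \eqref{eq:lorden}, while
$\Pp_\infty(z=-j)\ge(1-e^{-\Delta})/d$ by \eqref{eq:cells} and Ville's
inequality. Thus $R_j\le Cd$. Finally, doubling $d$ splits the cell $-j$ into
two equally likely cells, and the right one has length at most $\epsilon(2d)$.
By \eqref{eq:tl}, $e^{-R_j}\ge\frac12e^{-\epsilon(2d)}$.
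\end{proof}

\section{}\label{app:D}

\begin{proof}[Proof of Lemma \ref{lem:delay}]
Fix a changepoint $s$ and a history on which $T:=\tS>s$, and write $\E$ for
$\E_s[\,\cdot\mid\cF_s]$. Let
\[
Q:=\sum_k\sum_{m_s^k<n\le m_{T-1}^k}q_n^k
\]
be the error accumulated after the change and before the alarm. For $s\le t<T$
we have $\tu_t-\tu_s\le\ty_t<\tn$. By \eqref{eq:resid}, it follows that
\begin{equation}\label{eq:path}
u_t-u_s\le b+Q\quad\text{for }s\le t<T,\qquad\text{where }b:=\tn+c .
\end{equation}

We first bound $\E[Q]$. Since $|\tl_n^k|\ge\Delta$, we have
$\delta\le\eta\,\psi(\tl_n^k)$, that is,
\[
q_n^k-\eta\,\tl_n^k\le\zeta_n^k:=q_n^k-\delta+\eta\big(e^{-\tl_n^k}-1\big).
\]
Here $\E_0[\zeta_1^k]\le0$ by \eqref{eq:one}, and
$\zeta_n^k\ge-\delta-\eta\ge-C$ by Lemma \ref{lem:quant}. Fix $k$, and let
$i:=m_s^k+1$ be the index of the cycle in progress at the change. Separating
this cycle, and adding one cycle at the end if the sum is not empty, we get
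\begin{equation}\label{eq:split}
\sum_{n=i}^{m_{T-1}^k}\big(q_n^k-\eta\,\tl_n^k\big)
\le q_i^k+\eta\,(\tl_i^k)^-+C+\sum_{n>i}\zeta_n^k\,\ind{\tau_{n-1}^k<T}.
\end{equation}
For $n>i$, cycle $n$ has its $\Pp_0$-law and is independent of
$\{\tau_{n-1}^k<T\}$. By Wald's identity, the last sum has nonpositive mean.

As for cycle $i$, \eqref{eq:lorden} gives $\E[(\ell_i^k-\oD^k)^+]\le C$, whatever
its position at time $s$. Also,
\[
(\tl_i^k)^-\le R+(\ell_i^k)^-\le R+\uD^k+\sup_{t\ge s}(u_s^k-u_t^k),
\]
and the supremum has mean at most $1$ by Ville's inequality. In view of
\eqref{eq:q}, the right side of \eqref{eq:split} has mean at most $C(\Delta+R)$.
Summing over $k$ and using $\tu_{T-1}-\tu_s<\tn$, we obtain
\begin{equation}\label{eq:Q}
\E[Q]\le\eta\,\tn+CK(\Delta+R).
\end{equation}

It remains to include the last step, which \eqref{eq:path} does not cover. Put
$X_t:=u_t-u_{t-1}$, $I:=\E_0[u_1]$ and $D:=\E_0[(u_1)^2]/I\le CK$, and let
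$N:=\inf\{t>s:u_t-u_s\ge b\}$. If $T>N$, then $u_T-u_N\le Q+X_T$ by
\eqref{eq:path}. Since $x\le D/2+x^2/(2D)$, in all cases
\[
\sum_{N<t\le T}X_t\le Q+\frac D2+\sum_{N<t\le T}\frac{X_t^2}{2D}.
\]
By Wald's identity, the two sums have means $I\,\E[(T-N)^+]$ and
$\frac I2\,\E[(T-N)^+]$. Hence $I\,\E[(T-N)^+]\le2\,\E[Q]+D$. Together with
\eqref{eq:lorden} and \eqref{eq:Q}, this gives
\begin{align*}
\E[u_T-u_s]=I\,\E[T-s]&\le I\,\E[N-s]+I\,\E[(T-N)^+]\\
&\le b+2D+2\,\E[Q]\le(1+2\eta)\,\tn+CK(\Delta+R).
\end{align*}
The bound depends neither on $s$ nor on the history, so the lemma follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bv} Banerjee, T. and Veeravalli, V.~V. (2014). Data-efficient minimax
quickest change detection in a decentralized system. arXiv:1408.4747.

\bibitem{bouillard} Bouillard, A. (2022). Stochastic network calculus with
localized application of martingales. arXiv:2211.05657.

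\bibitem{cf} Chronopoulou, A. and Fellouris, G. (2013). Optimal sequential
change detection for fractional diffusion-type processes. \emph{J. Appl.
Probab.} \textbf{50} 29--41.

\bibitem{duffield} Duffield, N.~G. (1994). Exponential bounds for queues with
Markovian arrivals. \emph{Queueing Systems} \textbf{17} 413--430.

\bibitem{fm11} Fellouris, G. and Moustakides, G.~V. (2011). Decentralized
sequential hypothesis testing using asynchronous communication. \emph{IEEE
Trans. Inform. Theory} \textbf{57} 534--548.

\bibitem{fm} Fellouris, G. and Moustakides, G.~V. (2012). Bandwidth and energy
efficient decentralized sequential change detection. arXiv:1210.2029.

\bibitem{kingman} Kingman, J.~F.~C. (1964). A martingale inequality in the
theory of queues. \emph{Proc. Cambridge Philos. Soc.} \textbf{60} 359--361.

\bibitem{lorden70} Lorden, G. (1970). On excess over the boundary. \emph{Ann.
Math. Statist.} \textbf{41} 520--527.

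\bibitem{lorden71} Lorden, G. (1971). Procedures for reacting to a change in
distribution. \emph{Ann. Math. Statist.} \textbf{42} 1897--1908.

\bibitem{mei} Mei, Y. (2005). Information bounds and quickest change detection
in decentralized decision systems. \emph{IEEE Trans. Inform. Theory} \textbf{51}
2669--2681.

\bibitem{m86} Moustakides, G.~V. (1986). Optimal stopping times for detecting
changes in distributions. \emph{Ann. Statist.} \textbf{14} 1379--1387.

\bibitem{m04} Moustakides, G.~V. (2004). Optimality of the CUSUM procedure in
continuous time. \emph{Ann. Statist.} \textbf{32} 302--315.

\bibitem{page} Page, E.~S. (1954). Continuous inspection schemes.
\emph{Biometrika} \textbf{41} 100--115.

\bibitem{tv} Tartakovsky, A.~G. and Veeravalli, V.~V. (2008). Asymptotically
optimal quickest change detection in distributed sensor systems.
\emph{Sequential Anal.} \textbf{27} 441--475.

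\bibitem{xc} Xie, L. and Cardone, M. (2026). Quickest change detection in
parametric models with 1-bit measurements. arXiv:2608.18391.

\end{thebibliography}
\end{document}
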